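# Control Improvisation with Imperfect Information and Bounded Entropy Deficit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Control improvisation asks for a controller that meets a specification while behaving unpredictably. Its entropic form was developed for games of perfect information, and hiding the state ordinarily makes synthesis intractable. We show that strong randomness requirements remove this obstacle.

We consider finite-horizon stochastic games in which both players have partial observation and perfect recall, the number of actions is fixed, and any hard constraint is built into the dynamics. The controller must come within a constant of the maximum causal entropy. The environment is adaptive and adversarial, but is confined to a relative entropy ball of constant radius, or to probability intervals whose squared relative widths have a constant sum.

For every fixed $\varepsilon>0$, we give a randomized algorithm that is polynomial in the horizon and the number of states, with a very large degree. It either refutes the instance or returns a controller that meets the entropy threshold and misses the performance threshold by at most $\varepsilon$. Dropping either player's bound makes the problem NP- or coNP-hard.

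For binary-action games given by circuits, the two bounds take the approximate decision problem from EXP-hard to $\mathrm{AM}\cap\mathrm{coAM}$. If one bit of deficit is allowed and $\varepsilon\le1/10$, that problem is hard for statistical zero knowledge, and polynomial-time synthesis is possible exactly when auxiliary-input one-way functions do not exist.

## I. Introduction

A robot that patrols a building or tests another robot should do its job without being predictable. Control improvisation [1, 2] makes this part of the specification. Vazquez-Chanlatte, Junges, Fremont and Seshia [3] carried the idea to stochastic games. Their *Entropic Reactive Control Improvisation* (ERCI) problem asks for one policy that guarantees both a success probability and a causal entropy against every environment. They assume that both players see the state, and they leave games with imperfect information as future work.

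At first sight little can be hoped for there. Even without a randomness constraint, finite-horizon planning in partially observable Markov decision processes (POMDPs) is PSPACE-hard [4]. Two-player games with private information, given by circuits, are EXP-hard even to approximate [5]. The standard general method, the sequence form [6], has a variable for every observation history. The backward induction of [3] does not apply either, because what the controller should believe about the state depends on the adversary's policy.

We show that the difficulty is governed by how much entropy the players give up. The *deficit* of a policy is the maximum possible causal entropy minus its actual causal entropy. A policy of constant deficit may still use its whole history at every step. However, its likelihood ratio against uniform play is essentially bounded. This places the problem in a bounded region of a Hilbert space, where gradient methods converge in a number of steps independent of the game. Each step needs only conditional expectations under *uniform* play, and these do not depend on either policy.

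**Contributions.** Fix the number of actions, the controller's deficit, the size of the environment's uncertainty set, and the accuracy. Assume perfect recall, and that hard constraints are built into the dynamics.

1. ERCI with imperfect information on both sides can be solved to that accuracy in randomized polynomial time for explicitly given games (Theorem 1). No observability or mixing assumption is made.
2. For binary-action games given by circuits, the approximate decision problem is in $\mathrm{AM}\cap\mathrm{coAM}$ (Theorem 2).
3. For those games, with at least one bit of deficit and accuracy at most $1/10$, the problem is SZK-hard, and efficient synthesis is equivalent to inverting all circuits on average (Theorem 3).

We also show that neither player's bound, nor the assumption on hard constraints, can simply be dropped (Proposition 7). These are results about complexity. The degree of our polynomial is doubly exponential in the parameters, and we make no claim of practicality.

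**Overview.** Sec. II gives an example and Sec. III states the problem. Sec. IV recasts it as a convex problem whose constants do not depend on the game. Secs. V and VI treat explicit and symbolic games, and Sec. VII discusses related work. All proofs are in Sec. IX.

## II. Motivating Example

Consider a variant of the drone testing scenario of [3]. A test drone takes $\tau$ steps to the left or right along a corridor. It should finish on the same side as the drone under test, while moving almost like a random walk.

**A small deficit is useful.** Suppose first that the correct side is known. Giving every step a mean of $2/\sqrt\tau$ toward that side costs about two nats in total. By the central limit theorem, it succeeds with probability about $0.977$ for large $\tau$. A policy that overrides only $o(\sqrt\tau)$ steps of a fair walk succeeds with probability $1/2+o(1)$. Thus a constant deficit cannot be replaced by a constant number of deliberate decisions.

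**Hidden information.** Now let the other drone move too, with a bias that is known only to lie in an interval. Let each drone see the other through a noisy sensor. The meaning of the tester's readings depends on how the other drone reacts to its own readings, which depend in turn on the tester's policy. No fixed belief state is available for planning.

**Bounded nesting.** Our controller asks only questions of the form "had both drones moved uniformly, what would I expect the other to expect, given what I have seen?" We prove that a nesting depth independent of the corridor, the sensors and $\tau$ suffices.

## III. Problem Statement

### A. Games with Imperfect Information

A *game* is a tuple $\mathcal G=\langle S,\iota,A,P,o_{\sf ego},o_{\sf env}\rangle$. It has a finite state set $S$, an initial state $\iota$, a set $A$ of $q\ge2$ actions, a transition function $P:S\times A\to\mathrm{Distr}(S)$, and an observation function on $S$ for each player. Every action is available in every state. The players $\sf ego$ and $\sf env$ alternate for $\tau$ rounds, producing a path
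$$s_0\,a_1\,s_1\,b_1\,s_2\cdots a_\tau\,s_{2\tau-1}\,b_\tau\,s_{2\tau}.$$

Before choosing $a_t$, $\sf ego$ knows its observations of the states so far and its own earlier actions. We denote this information by $v_t$. Likewise, $w_t$ is what $\sf env$ knows before choosing $b_t$. *Policies* are conditional distributions $\sigma_{\sf ego}(a\mid v_t)$ and $\sigma_{\sf env}(b\mid w_t)$.

A game is *explicit* if $P$ and the observation functions are given by tables, with rational probabilities. It is *symbolic* if $q=2$, states are bit strings, and these functions are given by circuits, where the circuit for $P$ also reads fresh random bits. The horizon $\tau$ is given in unary. The soft constraint $\varphi$ is any Boolean circuit on paths, so it may encode a temporal logic formula.

### B. Entropy Deficit and Uncertainty Sets

Logarithms are natural. Under a pair $\sigma$ of policies, the *causal entropy* of $\sf ego$ is $H(\sigma)=\sum_t H(a_t\mid v_t)$. Conditioning also on the hidden past does not change this sum, so it agrees with the definition in [3]. The *deficit* is $\tau\ln q-H(\sigma)$. The deficit of $\sf env$ is defined symmetrically.

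An *uncertainty set of size $\rho$* specifies which $\sf env$-policies are *admissible*. It is of one of two kinds.

- **Ball.** A policy is admissible if its deficit against the uniform $\sf ego$-policy is at most $\rho$.
- **Intervals.** Rationals $r_t\in[0,1]$ with $\sum_t r_t^2\le\rho$ are given. A policy is admissible if $|q\,\sigma_{\sf env}(b\mid w_t)-1|\le r_t$ for all $t$, $w_t$ and $b$.

*Example 1.* Let $q$ be even, and let half of the actions of $\sf env$ trigger an event with probability $2p$. The event then has an adversarially chosen probability in $[p(1-r_t),p(1+r_t)]$. The experiments in [3] use the interval $[1/100,1/50]$ for at most 18 rounds. This corresponds to $r_t=1/3$ and $\rho=2$.

### C. Control Improvisation

Fix $q$ and rationals $d,\rho>0$ and $\varepsilon\in(0,1)$. A *constant* is a number that depends only on these four. We assume that every path satisfies the hard constraint, as is the case after the preprocessing in [3].

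> **The ERCI Problem with Imperfect Information.** Given $\mathcal G$, $\tau$, $\varphi$, an uncertainty set of size $\rho$, and a rational $\mathbf p\in[0,1]$, find an $\sf ego$-policy such that, for every admissible $\sf env$-policy,
>
> 1. (*soft constraint*) $\Pr(\varphi\mid\sigma)\ge\mathbf p$;
> 2. (*randomness constraint*) $H(\sigma)\ge\tau\ln q-d$.

The instance is *realizable* if such a policy exists. An *$\varepsilon$-improviser* satisfies the same conditions with $\mathbf p-\varepsilon$ in place of $\mathbf p$. The *gap problem* is to distinguish realizable instances from instances that have no $\varepsilon$-improviser.

A *solver* is a randomized polynomial-time algorithm that, with probability at least $9/10$, either correctly reports unrealizability or returns a randomized circuit implementing an $\varepsilon$-improviser.

## IV. ERCI as Dimension-Free Convex Optimization

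### A. Policies as Densities

The *nominal law* is the distribution of paths when both players act uniformly. From now on, $\mathbb E$ refers to this law, and $\|f\|^2=\mathbb E[f^2]$. The *densities* of two policies are
$$X=\prod_t q\,\sigma_{\sf ego}(a_t\mid v_t),\qquad Y=\prod_t q\,\sigma_{\sf env}(b_t\mid w_t).$$
Playing them multiplies the nominal probability of each path by $XY$. With $g(x)=x\ln x$, the performance and the deficit of $\sf ego$ are therefore
$$\mathbb E[XY\varphi]\qquad\text{and}\qquad D(X,Y)=\mathbb E[Y g(X)].$$
Choosing privately at random among policies averages their densities.

Define
$$\Pi f=\sum_{t=1}^\tau\big(\mathbb E[f\mid v_t,a_t]-\mathbb E[f\mid v_t]\big).$$
Let $\mathcal H$ be the space of sums $\sum_t\Delta_t(v_t,a_t)$ such that $\sum_a\Delta_t(v_t,a)=0$ for all $t$ and $v_t$. For $U=1+\sum_t\Delta_t$ in $1+\mathcal H$, we write $U_t=1+\sum_{j\le t}\Delta_j$.

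**Proposition 1.** *$\Pi$ is the orthogonal projection onto $\mathcal H$. The densities of $\sf ego$-policies are exactly the nonnegative functions in $1+\mathcal H$.*

In particular, $\Pi$ has norm at most one, although it has $2\tau$ terms. This is why the horizon will not affect the number of iterations. We write $\Pi'$ for the corresponding projection of $\sf env$. Propositions 1–3 also hold with the players exchanged.

### B. Truncation and Rounding

A small deficit allows us to bound the density.

**Proposition 2.** *Let $K>q$. For every $\sf ego$-density $X$ there is an $\sf ego$-density $X'\le K$ such that, for every $\sf env$-density $Y$,*
$$D(X',Y)\le D(X,Y),\qquad \mathbb E\big[Y|X-X'|\big]\le\frac{2(D(X,Y)+1)}{\ln(K/q)}.$$

We also need to turn approximate densities into policies. Let $0<l\le1\le u$ and $U\in1+\mathcal H$. Let $T$ be the first round $t$ in which $U_t(v_t,a)\notin[l/2,2u]$ for *some* action $a$, with $T=\tau+1$ if there is none. We call $U_{T-1}$ the *$[l,u]$-rounding* of $U$.

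**Proposition 3.** *The $[l,u]$-rounding $X$ of $U$ is a density with values in $[l/2,2u]$. For every function $W$ with values in $[l,u]$,*
$$\mathbb E|X-W|\le\frac{5qu}{l}\,\|U-W\|.$$

### C. The Penalized Problem

Set
$$\eta=\frac{\varepsilon\min(1,d)}{22},\quad K=\big\lceil qe^{2(d+1)/\eta}\big\rceil,\quad B=4K^2,$$
$$\alpha=\frac{\eta}{4B},\quad M=\big\lceil qe^{4B(\rho+1)/\eta}\big\rceil.$$
Let $\mathcal W$ and $\mathcal Z$ be the sets of *all* functions on paths with values in $[\eta,K]$ and $[\alpha,M]$, respectively. These functions may depend on hidden states and on the future. Penalties will discourage such dependence.

The violations of the two constraints are
$$F_1(W,Z)=\mathbf p-\mathbb E[WZ\varphi],\qquad F_2(W,Z)=\mathbb E[Zg(W)]-d.$$
The penalties are
$$R(W)=\|W-1-\Pi W\|^2,\qquad R'(Z)=\|Z-1-\Pi'Z\|^2+J(Z).$$
For the ball, $J(Z)=(\mathbb E[g(Z)]-\rho)_+^2$. For intervals, with $U=1+\Pi'Z$,
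$$J(Z)=\sum_t\sum_{\pm}\big\|\big(\pm(U_t-U_{t-1})-r_tU_{t-1}\big)_+\big\|^2.$$
Thus $R$ vanishes on $\sf ego$-densities, and $R'$ vanishes on admissible $\sf env$-densities. Finally, let
$$G_i(W,Z)=F_i(W,Z)+\Lambda R(W)-\Lambda R'(Z),\qquad \Phi(W)=\max_{i\in\{1,2\},\,Z\in\mathcal Z}G_i(W,Z).$$
Each $G_i$ is convex in $W\in\mathcal W$ and concave in $Z\in\mathcal Z$.

**Proposition 4.** *There are constants $\Lambda$ and $C_0$ with the following properties.*

*(a) If the instance is realizable, then $\min_{\mathcal W}\Phi\le3\eta$.*

*(b) Let $W\in\mathcal W$ and $U\in1+\mathcal H$, and let $X$ be the $[\eta,K]$-rounding of $U$. For $i=1,2$ and every admissible $Y$,*
$$F_i(X,Y)\le\Phi(W)+2\eta+C_0\|U-1-\Pi W\|.$$

### D. Gradient Dynamics

Different environments may attack performance and randomness, so we keep one adversary for each. Start from $W^1=Z_1^1=Z_2^1=1$ and $\theta_1^1=1/2$, and put $\theta^k_2=1-\theta^k_1$. Writing $G_i^k$ for $G_i$ evaluated at $(W^k,Z_i^k)$, iterate
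$$
\begin{aligned}
W^{k+1}&=\mathrm{clip}_{[\eta,K]}\Big(W^k-\gamma\sum_i\theta_i^k\nabla_WG_i^k\Big),\\
Z_i^{k+1}&=\mathrm{clip}_{[\alpha,M]}\big(Z_i^k+\gamma\nabla_ZG_i^k\big),\\
\theta_1^{k+1}&=\mathrm{clip}_{[0,1]}\big(\theta_1^k+\gamma(G_1^k-G_2^k)\big).
\end{aligned}\tag{1}
$$
Clipping is pointwise, and gradients refer to the inner product $\mathbb E[ff']$. After $I$ iterations with $\gamma=I^{-1/2}$, put
$$\bar W=\frac1I\sum_{k=1}^I W^k,\qquad \nu=\frac1I\sum_{k=1}^I\sum_i\theta_i^kG_i^k.$$

**Proposition 5.** *For a constant $I$, we have $\Phi(\bar W)-2\eta\le\nu\le\min_{\mathcal W}\Phi+\eta$.*

## V. The Control Improvisation Problem for Explicit Games

The iterates (1) have exponentially many coordinates. We never store them, and evaluate them only on the paths where they are needed.

**Formulas.** A *view* is one of $v_t$, $(v_t,a_t)$, $w_t$, $(w_t,b_t)$, or the empty tuple. *Formulas of width $L\ge2$* are built from $\varphi$ and rationals in $[-L,L]$ by two operations:

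- taking the conditional expectation given a view;
- applying a map with values in $[-L,L]$ pointwise to at most $L$ formulas, where the map is polynomial-time computable and $L$-Lipschitz in each argument.

The *depth* is the number of nested operations.

**Resamplers.** A *resampler* for a class of games receives a game, a horizon, a value of a view $v$, and $\beta>0$. It returns a path $\xi'$ in time polynomial in the input size and $1/\beta$. When it is given $v(\xi)$ for a nominal path $\xi$, the pair $(v(\xi),\xi')$ must be within total variation distance $\beta$ of $(v(\xi),\xi)$.

**Proposition 6.** *$\bar W$ and $\nu$ are formulas of constant depth and of width polynomial in $\tau$. Given a resampler, any such formula can be estimated at a nominal random path, with root mean square error $\delta$, in time polynomial in the input size and $1/\delta$. If its outermost operation is a conditional expectation, only the corresponding view of the path is needed.*

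> **Algorithm.**
>
> 1. Estimate $\nu$ with root mean square error $\eta/4$. If the estimate exceeds $5\eta$, report unrealizability. Otherwise return the controller described in steps 2–4.
> 2. With probability $\varepsilon/2$, play uniformly throughout. Otherwise set $U_0=1$.
> 3. In round $t$, estimate $\mathbb E[\bar W\mid v_t,a_t=a]$ by $m_t(a)$ for each $a$, using $\delta=\eta/(C_0\tau)$. Put $U_t(a)=U_{t-1}+m_t(a)-\frac1q\sum_{a'}m_t(a')$.
> 4. If every $U_t(a)$ lies in $[\eta/2,2K]$, play $a$ with probability $U_t(a)/(qU_{t-1})$ and set $U_t=U_t(a)$. Otherwise play uniformly from now on.

**Theorem 1.** *For all fixed $q,d,\rho,\varepsilon$, and for both kinds of uncertainty set, this algorithm is a solver for every class of games that has a resampler. In particular, explicit games have a solver.*

The restrictions in the problem statement cannot simply be removed.

**Proposition 7.** *For explicit games with $q=2$ and $\varepsilon=1/50$, the gap problem becomes*

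*(a) NP-hard if $d$ is part of the input;*

*(b) coNP-hard for $d=1$ if all $\sf env$-policies are admissible;*

*(c) NP-hard for $d=1$ if a given event must in addition hold with probability one.*

*In (a) and (c), this holds even if the actions of $\sf env$ have no effect.*

## VI. The Control Improvisation Problem for Symbolic Games

Symbolic games may have exponentially many states. If $d$ and the radius of the ball are unbounded, they include the refereed games of Feige and Kilian, so the gap problem is EXP-hard for small constant $\varepsilon$ [5]. Under our bounds, a prover can be made to do the resampling in constantly many rounds. Below, AM is the class of promise problems with Arthur–Merlin proofs, and SZK is the class with statistical zero-knowledge proofs.

**Theorem 2.** *For all fixed $d,\rho,\varepsilon$, the gap problem for symbolic games is in $\mathrm{AM}\cap\mathrm{coAM}$.*

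Hence it is not NP-hard under many-one reductions unless the polynomial hierarchy collapses [7].

The difficulty that remains is cryptographic. Say that *circuits are invertible on average* if some randomized polynomial-time algorithm, given any circuit $C$ and the value $C(r)$ for uniform $r$, finds a preimage with probability at least $1/2$. This is the sense in which auxiliary-input one-way functions [8] fail to exist.

**Theorem 3.** *Fix $d\ge\ln2$, $\rho>0$ and $\varepsilon\le1/10$. The gap problem for symbolic games is SZK-hard. Symbolic games have a solver if and only if circuits are invertible on average.*

## VII. Discussion and Related Work

### A. Control Improvisation in the Literature

Reactive control improvisation [2] and ERCI [3] assume perfect information. Gittis, Vin and Fremont [9] treat maximum entropy improvisation without an adversary. Entropy objectives have also been studied in POMDPs, using finite-state controllers [10] or belief states [11], and in fully observed stochastic games [12]. To our knowledge, no polynomial-time guarantee was known for entropy-constrained synthesis with hidden states and an adaptive adversary.

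Our results concern the high-entropy end of the Pareto front of [3]. If uniform play succeeds with probability $p_0$, then data processing gives $\mathbf p\ln(1/p_0)\le d+\ln2$ for realizable instances. Tasks that random play almost never accomplishes are therefore outside this regime.

### B. Additional Related Work

**Planning by sampling.** Sparse sampling [13] and SmoothCruiser [14] avoid dependence on the number of states under perfect information, with bounds that are not polynomial in the effective horizon. Chen and Goldberg [15] approximate optimal stopping by conditional expectations of bounded nesting depth. Gradient iterates have been evaluated on demand for multistage stochastic programs [16, 17]. These works are the closest algorithmic precedents. In our setting there is also an adversary with private information, and each player changes what the other observes. Passing to densities gives a problem on one fixed probability space, and the entropy bounds keep that problem bounded.

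**Convex formulations.** Proposition 1 is the sequence form [6], rescaled by the nominal law. Treating causality as a subspace constraint is familiar from Rockafellar and Wets [18]. Solving games and robust programs by no-regret learning follows [19, 20], and we use the gradient method of Zinkevich [21].

**Proof systems.** Goldreich, Vadhan and Wigderson [22] showed, among more general results, that languages whose provers send constantly many bits lie in coAM. Theorem 2 extends this conclusion to two competing players who send polynomially many bits at constant deficit. Its protocol combines Goldwasser–Sipser hashing [23] with the idea of Haitner, Mahmoody and Xiao [24] that averages of claimed preimage sizes can enforce honest sampling to constant depth. We analyze it by paying the prover, as in rational proofs [25]. Berman, Haitner and Tentes [26] used recursive random continuations to attack coin-flipping protocols when one-way functions do not exist. Theorem 3 is in the same spirit.

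## VIII. Conclusion

With a fixed action set and hard constraints built into the dynamics, a constant entropy deficit and a constant-size uncertainty set make ERCI approximable in polynomial time in explicit games with imperfect information. For symbolic games, the remaining obstacle to synthesis is one-wayness. We leave open whether the degree of the polynomial can be made independent of the parameters for explicit games, and what happens at logarithmic deficit.

## IX. Proofs

### A. Densities, Truncation and Rounding

*Proof of Proposition 1.* By perfect recall, $v_1,(v_1,a_1),v_2,(v_2,a_2),\dots$ generate increasing $\sigma$-fields. The $\tau$ summands of $\Pi$ are therefore projections onto mutually orthogonal subspaces, all orthogonal to the constants. Since $a_t$ is nominally uniform given $v_t$, the $t$-th subspace consists of the functions $\Delta_t(v_t,a_t)$ that sum to zero over $a_t$. This proves the first claim. It also shows that $U_t=\mathbb E[U\mid v_t,a_t]$ for $U\in1+\mathcal H$.

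The partial products of a density have increments of this form. Conversely, if $U\in1+\mathcal H$ is nonnegative, so is each $U_t$. Define $\sigma_{\sf ego}(a\mid v_t)=U_t(v_t,a)/(qU_{t-1})$, playing uniformly where $U_{t-1}=0$. This policy has density $U$. ∎

*Proof of Proposition 2.* Follow the given policy until the partial product $X_t$ is at least $K/q$, and play uniformly afterwards. One round multiplies $X_t$ by at most $q$, so the new density satisfies $X'\le K$.

The deficit is the expected sum of the nonnegative terms $\ln q-H(\sigma_{\sf ego}(\cdot\mid v_t))$. The two plays agree until the switch, and the new policy's terms vanish after it. Hence $D(X',Y)\le D(X,Y)$.

Let $\mathcal E$ be the event that the threshold is reached. Outside $\mathcal E$ we have $X=X'$. Since $\mathbb E[XY]=\mathbb E[X'Y]=1$, the expectations $\mathbb E[XY1_{\mathcal E}]$ and $\mathbb E[X'Y1_{\mathcal E}]$ have a common value $\pi$, and $\mathbb E[Y|X-X'|]\le2\pi$. On $\mathcal E$ we have $X'\ge K/q$. Since $g\ge-1$ and $\mathbb E[Y]=1$, it follows that $D(X',Y)\ge\pi\ln(K/q)-1$. ∎

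*Proof of Proposition 3.* The event $T>t$ is determined by $v_t$. So $X=1+\sum_t1_{T>t}\Delta_t$ lies in $1+\mathcal H$. Its values lie in $[l/2,2u]$ by construction, so it is a density.

Given $T=t$, the action $a_t$ is an offending one with nominal probability at least $1/q$. In that case $|\mathbb E[U-W\mid v_t,a_t]|\ge l/2$, because conditional expectations of $W$ lie in $[l,u]$. Doob's maximal inequality gives
$$\Pr(T\le\tau)\le\frac{2q}{l}\,\mathbb E|U-W|.$$
If $T>\tau$ then $X=U$, and always $|X-W|\le2u$. Thus
$$\mathbb E|X-W|\le\Big(1+\frac{4qu}{l}\Big)\mathbb E|U-W|\le\frac{5qu}{l}\|U-W\|.\qquad∎$$

### B. The Penalized Problem

*Proof of Proposition 4.* The letter $C$ denotes constants, none of which depends on $\Lambda$. On $[0,2K]$, both $x$ and $|g(x)|$ are at most $B$. Hence
$$|F_i(W,Z)-F_i(W,Z')|\le B\,\mathbb E|Z-Z'|\qquad\text{if }0\le W\le2K.\tag{2}$$
Since $g$ is Lipschitz on $[\eta/2,2K]$, for $W,W'$ with values in this interval and $Z\in\mathcal Z$ we have
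$$|F_i(W,Z)-F_i(W',Z)|\le C\,\mathbb E|W-W'|.\tag{3}$$

**Step 1: for every admissible $Y$ there is an admissible $Z\in\mathcal Z$ with $\mathbb E|Y-Z|\le\eta/B$.**

In terms of densities, admissibility reads $\mathbb E[g(Y)]\le\rho$ for the ball and $|Y_t-Y_{t-1}|\le r_tY_{t-1}$ for intervals. Both sets are convex and contain $1$. Both are preserved by the switch to uniform play in Proposition 2.

Interval policies also satisfy $\mathbb E[g(Y)]\le\rho$. Indeed, their relative entropy in round $t$ is at most their $\chi^2$-divergence, which is at most $r_t^2$.

Apply Proposition 2 to $Y$, with bound $M$, against the uniform $\sf ego$-policy. It gives an admissible $Y'\le M$ with $\mathbb E|Y-Y'|\le\eta/(2B)$. Take $Z=(1-\alpha)Y'+\alpha$. Then $\mathbb E|Z-Y'|\le2\alpha=\eta/(2B)$.

**Step 2: for every $Z\in\mathcal Z$ there is an admissible $Y$ with $\mathbb E|Y-Z|\le C\sqrt{R'(Z)}$.**

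Let $U=1+\Pi'Z$, so that $\|U-Z\|\le\sqrt{R'(Z)}$.

For the ball, let $Y'$ be the $[\alpha,M]$-rounding of $U$. By Proposition 3, $\mathbb E|Y'-Z|\le C\sqrt{R'(Z)}$. Since $g$ is Lipschitz on $[\alpha/2,2M]$, the excess $s=(\mathbb E[g(Y')]-\rho)_+$ is also at most $C\sqrt{R'(Z)}$. By convexity and $g(1)=0$, the density $Y=(\rho Y'+s)/(\rho+s)$ is admissible. It satisfies $\mathbb E|Y-Y'|\le2s/\rho$.

For intervals, let $\Delta_t=U_t-U_{t-1}$ and $\mu_t=\max_b|\Delta_t(w_t,b)|$. Put $Y_0=1$ and
$$Y_t=Y_{t-1}+\min(1,\,r_tY_{t-1}/\mu_t)\,\Delta_t,$$
with zero increment if $\mu_t=0$. The factor in front of $\Delta_t$ is determined by $w_t$, and $|Y_t-Y_{t-1}|\le r_tY_{t-1}$. So $Y=Y_\tau$ is an admissible density.

Write $e_t=(\mu_t-r_tU_{t-1})_+$. Each action has nominal probability $1/q$, so $\sum_t\|e_t\|^2\le qJ(Z)$. The $t$-th increment of $Y-U$ has absolute value at most
$$(\mu_t-r_tY_{t-1})_+\le e_t+r_t|Y_{t-1}-U_{t-1}|.$$
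The increments are orthogonal, so
$$\|Y_t-U_t\|^2\le(1+2r_t^2)\|Y_{t-1}-U_{t-1}\|^2+2\|e_t\|^2.$$
Iterating gives $\|Y-U\|^2\le2q\exp(2\rho)J(Z)$, which completes Step 2.

**Step 3: conclusion.** We use the inequality $Cx\le\eta+\Lambda x^2$, which holds for all $x$ once $\Lambda\ge C^2/(4\eta)$. Choose an integer $\Lambda$ large enough for its two uses below.

For (a), let $X$ solve the instance. Take $X'\le K$ from Proposition 2, and put $W=(1-\eta)X'+\eta$. This is a density in $\mathcal W$, so $R(W)=0$. Against an admissible $Y$, truncation and mixing each lose at most $\eta$ of performance, and neither increases the deficit. Thus $F_i(W,Y)\le2\eta$. For any $Z\in\mathcal Z$, Step 2 and (2) now give
$$F_i(W,Z)\le2\eta+C\sqrt{R'(Z)}\le3\eta+\Lambda R'(Z).$$
Hence $\Phi(W)\le3\eta$.

For (b), take $Z$ from Step 1, so that $R'(Z)=0$. By (2), (3) and Proposition 3, there is a constant $C_0$, independent of $\Lambda$, such that
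$$F_i(X,Y)\le F_i(X,Z)+\eta\le F_i(W,Z)+\eta+C_0\|U-W\|.$$
Now $\|U-W\|\le\|U-1-\Pi W\|+\sqrt{R(W)}$ and $C_0\sqrt{R(W)}\le\eta+\Lambda R(W)$. Finally, $F_i(W,Z)+\Lambda R(W)=G_i(W,Z)\le\Phi(W)$. ∎

### C. Convergence

*Proof of Proposition 5.* The gradients are
$$\nabla_WF_1=-Z\varphi,\quad\nabla_WF_2=Z(1+\ln W),\quad\nabla_ZF_1=-W\varphi,\quad\nabla_ZF_2=g(W),$$
$$\nabla R=2(\mathrm{Id}-\Pi)(W-1),\qquad\nabla R'=2(\mathrm{Id}-\Pi')(Z-1)+\nabla J.$$
For the ball, $\nabla J=2(\mathbb E[g(Z)]-\rho)_+(1+\ln Z)$.

For intervals, $J(Z)=\|(\mathcal AZ+c)_+\|^2$, where $\mathcal A$ is a linear map into a direct sum of $2\tau$ function spaces. Orthogonality of increments and $\sum_tr_t^2\le\rho$ give $\|\mathcal A\|\le\sqrt2(1+\sqrt\rho)$. We have $\nabla J=2\mathcal A^*(\mathcal AZ+c)_+$. The positive part vanishes at $Z=1$, so $\|\nabla J\|\le2\|\mathcal A\|^2\|Z-1\|$.

Since $\Pi$ and $\Pi'$ are orthogonal projections, one constant $\Gamma\ge1$ bounds the norms of the gradients of both $G_i$ on $\mathcal W\times\mathcal Z$. We choose it to bound also $|G_1^k-G_2^k|$ and the diameters of $\mathcal W$ and $\mathcal Z$. Pointwise clipping is the nearest-point projection onto these sets.

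We use the regret bound for online gradient descent [21]. On a closed convex set of diameter at most $\Gamma$, with convex losses whose gradients have norm at most $\Gamma$, taking $I$ steps of size $I^{-1/2}$ gives an average loss within $\Gamma^2/\sqrt I$ of that of any fixed point. Choose a perfect square $I\ge\Gamma^4/\eta^2$.

For every $i$ and $Z\in\mathcal Z$, apply convexity, the regret bound for $Z_i$, and then the regret bound for $\theta$:
$$G_i(\bar W,Z)\le\frac1I\sum_kG_i(W^k,Z)\le\frac1I\sum_kG_i^k+\eta\le\nu+2\eta.$$
For every $W\in\mathcal W$, the regret bound for the sequence $W^k$ gives
$$\nu\le\frac1I\sum_{k,i}\theta_i^kG_i(W,Z_i^k)+\eta\le\Phi(W)+\eta.\qquad∎$$

### D. Evaluating the Iterates

*Proof of Proposition 6.* The operators $\Pi,\Pi',\mathcal A,\mathcal A^*$ consist of sums of polynomially many conditional expectations given views. All other operations in (1) and in $G_i$ are expectations, sums, products, clippings, positive parts and logarithms. Clip each argument of a pointwise operation to the known range of its exact value. The operation then becomes bounded and Lipschitz, with bounds polynomial in $\tau$. In particular, logarithms receive only arguments of at least $\alpha$. Each iteration adds constant depth, and $I$ is constant. This proves the first claim.

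To estimate a formula of depth $\kappa$ and width $L$, replace each conditional expectation by the average of recursive estimates at $m$ independently resampled paths. Compute each pointwise map to accuracy $1/\sqrt m$, keeping its value in $[-L,L]$. The sampled paths form a tree of depth at most $\kappa$ and size at most $(Lm)^{\kappa+1}$. Its shape, and the view used at each node, are fixed in advance.

Suppose first that resampling is exact. Let $\delta_j$ be the largest root mean square error over all paths and all subformulas of depth at most $j$. A pointwise map has error at most $L^2\delta_{j-1}+1/\sqrt m$. An average has error at most $\delta_{j-1}+L/\sqrt m$. Since $\delta_0=0$, we obtain $\delta_\kappa\le L^{2\kappa}/\sqrt m$. This is at most $\delta/2$ for polynomial $m$.

If the root is nominal, then every node of the exact tree has the nominal law. Coupling one node at a time shows that a resampler with error $\beta$ changes the law of the tree by at most $\beta$ times its size. All estimates lie in $[-L,L]$. An inverse polynomial $\beta$ therefore adds at most $\delta^2/2$ to the mean square error. The last claim is immediate from the construction. ∎

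### E. Correctness of the Algorithm

*Proof of Theorem 1.* We first show that
$$\nu\le6\eta\quad\Longrightarrow\quad\text{the controller is an }\varepsilon\text{-improviser}.\tag{4}$$

Fix the random bits used for the estimates in step 3. Each $m_t$ is then a function of $(v_t,a)$. Continuing the recursion of step 3 through all rounds defines a function $U\in1+\mathcal H$, and step 4 plays its $[\eta,K]$-rounding $X$.

Subtracting the mean over actions does not increase the norm. So the average of $\|U-1-\Pi\bar W\|$ over the random bits is at most $\tau\delta=\eta/C_0$. Let $\bar X$ be the average of $X$ over those bits. By convexity and Propositions 4(b) and 5, every admissible $Y$ satisfies
$$F_i(\bar X,Y)\le(\nu+2\eta)+2\eta+\eta\le11\eta.$$

The controller has density $(1-\varepsilon/2)\bar X+\varepsilon/2$. Its performance is at least $\mathbf p-11\eta-\varepsilon/2\ge\mathbf p-\varepsilon$. By convexity its deficit is at most $(1-\varepsilon/2)(d+11\eta)$. This is at most $d$, because $11\eta\le\varepsilon d/2$. This proves (4).

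By Propositions 4(a) and 5, realizable instances have $\nu\le4\eta$. By Chebyshev's inequality, the estimate in step 1 is within $\eta$ of $\nu$ with probability at least $15/16$. In that event a report of unrealizability is correct, and a returned controller is correct by (4). Proposition 6 bounds the running time of both the algorithm and the controller.

It remains to give a resampler for explicit games. Under the nominal law, the pairs consisting of a state and the preceding action form a Markov chain. A value of a view restricts each of these pairs to a known subset. A backward pass computes, for each time and each pair, the probability of meeting all later restrictions. A forward pass then samples the conditioned chain. All numbers are rationals of polynomial length, so polynomially many random bits achieve error $\beta$. ∎

### F. Necessity of the Restrictions

*Proof of Proposition 7.* It is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment violates at least a tenth of the clauses [27]. In each game below, the first round draws a uniform clause and hides it from $\sf ego$. One player then writes an assignment, one bit per round. The state records the round, the clause, the last bit, and whether the clause has been satisfied. So there are polynomially many states.

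(a) Let $\sf ego$ write the assignment, and let $\varphi$ say that the clause is satisfied. Take $\mathbf p=1$ and $d=\tau$. The best performance is either $1$ or at most $9/10$.

(b) Let $\sf env$ write the assignment in view of $\sf ego$. The game then draws a hidden fair bit $c$. It shows $\sf ego$ the hidden clause if $c=1$, and a fresh uniform clause otherwise. Then $\sf ego$ guesses $c$. Let $\varphi$ say that the guess is right or the hidden clause is violated, and take $\mathbf p=0.55$.

If the formula is satisfiable, $\sf env$ writes a fixed satisfying assignment, and every $\sf ego$-policy has performance $1/2$. In the other case, let $\sf ego$ guess $1$ exactly when the shown clause is satisfied, and play uniformly in all other rounds. It always succeeds when $c=1$, and succeeds with probability at least $1/10$ when $c=0$. Its deficit is $\ln2$, so the instance is realizable.

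(c) With probability $1/\tau$, and visibly to $\sf ego$, play the game of (a). Require with probability one that the clause is satisfied whenever this branch is entered, and take $\mathbf p=0$. Writing a satisfying assignment in this branch costs a deficit of at most $\ln2$. If there is no such assignment, every policy violates the requirement with positive probability. ∎

### G. The Arthur–Merlin Protocol

We use two known facts. First, constant-round public-coin proofs define the class AM [30]. Second, given a circuit and a number $h$, it is in AM to distinguish output entropy at least $h$ from output entropy at most $h-\delta$, for inverse polynomial $\delta$. This is the Entropy Approximation problem [28, 29], with its gap scaled by taking independent copies.

*Proof of Theorem 2.* In a symbolic game, the nominal path is a circuit function of a uniform string $r\in\{0,1\}^N$. Exact resampling given a view $v$ means drawing a uniform string from the fiber $\{r':v(r')=v(r)\}$.

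Run step 1 of the algorithm with exact resampling. Let $z_1,\dots,z_\kappa$ list the strings on the successive levels of its tree, where $\kappa$ is constant. Given the earlier lists, $z_j$ is uniform on a product of fibers $Q_j$, and membership in $Q_j$ can be tested in polynomial time. Pad all lists with free bits to a common length $n$, so that $2^{n/2}\le|Q_j|\le2^n$.

Let $f(z_1,\dots,z_\kappa)\in\{0,1\}$ indicate that the estimate is at most $5\eta$. In this proof, expectations refer to the exact tree. By Sec. IX-E, $\mathbb E f\ge0.9$ on yes-instances and $\mathbb E f\le0.1$ on no-instances. We give a protocol for the first alternative. Applying it to $1-f$ gives membership in coAM.

**A game with payments.** Put $\omega_j=(n+1)^{\kappa-j}$ for $0\le j\le\kappa$, and $k=(20\kappa\omega_0)^2$. By further padding we may assume $k\le2^{n/2}$. For $j=1,\dots,\kappa$, the parties proceed as follows.

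1. Merlin claims an integer size $s_j\in[k,2^n]$ for $Q_j$.
2. Arthur sends a pairwise independent hash function $h:\{0,1\}^n\to\{0,\dots,2^n-1\}$. A string $z$ *passes* if $h(z)<\lfloor2^nk/s_j\rfloor$.
3. Merlin places distinct passing elements of $Q_j$ in some of $k$ slots.
4. Arthur picks a uniform slot. If it is empty, or Merlin's message is invalid, the game ends with payment $0$. Otherwise its content becomes $z_j$.

If all levels are completed, Merlin is paid $f+\sum_{j\ge1}\omega_j\ln s_j$. The payment lies in $[0,\omega_0]$.

Whatever Merlin does, each $z\in Q_j$ is selected with probability $\pi(z)\le1/s_j$. Indeed, it passes with probability at most $k/s_j$, and it then occupies at most one slot.

**Lying does not pay.** Define functions of the earlier lists by $V_{\kappa+1}=f$ and
$$V_j=\omega_j\ln|Q_j|+\frac1{|Q_j|}\sum_{z\in Q_j}V_{j+1}(z).$$
By induction, $0\le V_{j+1}\le\omega_j$. Also $V_j\ge\omega_j$, since $\ln|Q_j|\ge1$.

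Let $c=\sum_{1\le i<j}\omega_i\ln s_i\ge0$. We claim that, at the start of level $j$, Merlin's expected payment is at most $c+V_j$. This is clear for $j=\kappa+1$. For the inductive step, write $s_j=x|Q_j|$. The expected payment is at most
$$\sum_{z\in Q_j}\pi(z)\big(c+\omega_j\ln s_j+V_{j+1}(z)\big).\tag{5}$$

If $x\ge1$, the bound on $\pi$ shows that (5) is at most $(c+V_j+\omega_j\ln x)/x$. This is at most $c+V_j$, because $\omega_j\ln x\le V_j(x-1)$.

If $x<1$, split $\pi$ into $x\pi$ and $(1-x)\pi$. The first part is pointwise at most $1/|Q_j|$, and the second has mass at most $1-x$. Since $V_{j+1}\le\omega_j$, expression (5) is at most
$$c+V_j+\omega_j(\ln x+1-x)\le c+V_j.$$

Thus no strategy earns more in expectation than
$$V_1=\mathbb Ef+u,\qquad\text{where}\quad u=\sum_{j\ge1}\omega_j\,\mathbb E\ln|Q_j|.$$

**Honesty nearly attains this bound.** Let Merlin claim the true sizes and fill as many slots as possible. The number of passing elements has mean in $[k-1,k]$ and variance at most $k$. So each level fails with probability at most $2/\sqrt k$. The law of the completed lists is pointwise at most the exact law, with missing mass at most $2\kappa/\sqrt k$. The expected payment is therefore at least $V_1-2\kappa\omega_0/\sqrt k=V_1-0.1$.

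**Certifying the offset.** Every string in the exact tree is marginally uniform. A fiber for the view $v$ therefore has expected logarithmic size $N\ln2-H(v)$. Consequently, $u$ is a known number minus a combination of the entropies $H(v)$, with known nonnegative coefficients of polynomial size.

At the start, Merlin states approximations to these entropies and proves that none is too large, to a sufficiently small inverse polynomial accuracy. Arthur computes the corresponding value $\hat u$. An honest Merlin achieves $|\hat u-u|\le0.1$. If $u>\hat u+0.1$, then some entropy was overstated, and Arthur rejects with high probability.

On yes-instances, the honest expected payment is now at least $\hat u+0.7$. On no-instances with $u\le\hat u+0.1$, every strategy earns at most $\hat u+0.2$ in expectation. Arthur runs $O(\omega_0^2)$ copies in parallel, and accepts if the average payment, computed to accuracy $0.01$, exceeds $\hat u+0.45$.

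Completeness follows from Hoeffding's inequality. For soundness, note that all coins are public. Backward induction then shows that the largest exponential moment of the total payment is the product of the largest exponential moments of the single copies. Hoeffding's lemma gives the same tail bound as for independent copies. The protocol has constantly many rounds. ∎

### H. Zero Knowledge and One-Way Functions

We use three further results.

- It is SZK-complete to distinguish pairs of circuits whose outputs have total variation distance at least $2/3$ from pairs with distance at most $1/3$ [31].
- If circuits are invertible on average, then from $C$ and $C(r)$ one can sample $r'$ such that $(C(r),r')$ is within distance $\beta$ of $(C(r),r)$, in time polynomial in $|C|$ and $1/\beta$ [32, 33].
- From any circuit $C$ one can efficiently construct a length-doubling generator with at least three seed bits, such that any distinguisher with constant advantage yields, by a uniform polynomial-time reduction, an inverter for $C$ with success probability at least $1/2$ [32, 34].

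*Proof of Theorem 3.* Given circuits $C^0$ and $C^1$, consider the following two-round game, in which $\sf env$ has no effect. The first round draws a hidden fair bit $c$ and shows $\sf ego$ a sample of $C^c$. In the second round $\sf ego$ guesses $c$, and $\varphi$ says that the guess is right. Every guessing rule can be implemented with deficit at most $\ln2$. If the two distributions have distance $\Delta$, the best performance is $(1+\Delta)/2$.

Take $\mathbf p=5/6$. If $\Delta\ge2/3$, the instance is realizable. If $\Delta\le1/3$, no policy exceeds $2/3<\mathbf p-\varepsilon$. This proves SZK-hardness.

Suppose that circuits are invertible on average. Applying the second result to the circuits that compute the views gives a resampler. Theorem 1 then gives a solver.

Conversely, suppose that a solver exists, and let $C$ be any circuit. Use the game above, with $C^0$ the generator constructed from $C$ and with $C^1$ producing a uniform string of the same length. Then $\Delta\ge7/8$, so the instance with $\mathbf p=0.9$ is realizable. With probability at least $0.9$, the solver returns a polynomial-size controller that guesses $c$ with probability at least $0.8$. Running the solver and then its controller therefore guesses $c$ with probability at least $0.72$. This is a distinguisher with constant advantage, and the third result turns it into an inverter for $C$. ∎
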